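\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\osc}{\operatorname{osc}}

\title{On entropy production and topological conjugacy of equilibrium probabilities over a manifold alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the thermodynamic formalism over a compact alphabet $M$, the entropy production of an equilibrium probability is the specific information gain between this probability and its time reversal. We ask how much of it survives a continuous change of coordinates. We take $M$ to be a compact smooth manifold, with its normalized volume as a priori probability. The potential may be H\"older, or belong to a long-range class whose involution kernel is an absolutely convergent series. No smallness is assumed. If $M$ is connected, we prove that the equilibrium probability is carried to the product measure by a homeomorphism of $M^{\Z}$ which commutes with the shift, and which is bi-H\"older when the potential is H\"older. It can be chosen to commute with time reversal if and only if the entropy production is zero. If $M$ is disconnected, the least entropy production attainable by conjugacies preserving each connected component is that of the process of components. The conjugacy theorem covers rotor chains with coupling $n^{-\gamma}$ for all $\gamma>2$. It fails at low temperature for $1<\gamma<2$, and it fails for the one-sided shift.
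\end{abstract}

\section{Introduction}

This paper studies how entropy production behaves under changes of coordinates, in the thermodynamic formalism for symbolic dynamics over a compact alphabet (the TFCA model, see \cite{LMMS,LM}). Let us first recall the objects involved.

Let $M$ be a compact metric space with an a priori probability $\nu$ of full support. We write $\Omega=M^{\N}$ and $\hat\Omega=M^{\Z}$, with the metrics $\sum_k2^{-|k|}d(z_k,z'_k)$ and the shifts $\sigma$ and $\hat\sigma$. A point $z\in\hat\Omega$ is also written $(y|x)$, where $x_k=z_k$ and $y_k=z_{1-k}$ for $k\ge1$. Functions on $\Omega$ are regarded as functions on $\hat\Omega$, and invariant probabilities on $\Omega$ are identified with their invariant extensions. The time reversal is the map $\hat\theta(z)_k=z_{1-k}$, and we put $\eta^-=\hat\theta_*\eta$.

Denote by $\eta_n$ the law of $(z_1,\dots,z_n)$ under $\eta$. For invariant probabilities, the \textbf{specific information gain}, the \textbf{relative entropy} and the \textbf{entropy production} are
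\[
h(\eta,\mu)=\limsup_{n\to\infty}\frac1nD_{KL}(\eta_n\,|\,\mu_n),\qquad h^\nu(\eta)=-h(\eta,\nu^{\Z}),
\]
\[
e_p(\mu)=h(\mu,\mu^-)=h(\mu^-,\mu).
\]
An \textbf{equilibrium probability} of a potential $A:\Omega\to\R$ is an invariant probability maximizing $\int A\,d\eta+h^\nu(\eta)$. When it is unique we call it $\mu_A$.

Lopes and Mengue \cite{LM} introduced entropy production in this model for Lipschitz potentials. They observed that it does not depend on the a priori probability used to describe $\mu_A$. They also obtained the formula $e_p(\mu_A)=\int(A-A^-)\,d\mu_A$, where $A^-$ is the dual potential given by an involution kernel. Hence symmetric potentials produce no entropy (see also \cite{HL,LR}).

The definition of $e_p$ still involves another choice, namely the coordinates in which a trajectory is read backwards. Call \textbf{automorphism} a homeomorphism of $\hat\Omega$ which commutes with $\hat\sigma$. Our question is the following.

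\begin{quote}
\emph{How much of the entropy production of an equilibrium probability can be removed by an automorphism?}
\end{quote}

Over a finite alphabet there are only countably many automorphisms, so each equilibrium probability is conjugate to at most countably many others. Over a circle, a sphere or an interval we will see that the opposite happens.

From now on $M$ is a compact smooth submanifold of some $\R^D$, of positive dimension and possibly with smooth boundary, and $\nu$ is its normalized volume. An a priori probability with a positive H\"older density is covered too, because the density can be absorbed in the potential.

For $0<\alpha<1$ and a function $u$ of finitely many variables in $M$, let $\|u\|_\alpha$ be the sum of $\|u\|_\infty$ and the largest $\alpha$-H\"older constant of $u$ in a single variable.

\begin{definition}\label{regular}
Let $A=\sum_Su_S$, where $S$ runs over the finite subsets of $\N$ with $\min S=1$ and $u_S$ is a continuous function of $(x_k)_{k\in S}$. We say that $A$ is \textbf{summable} if $\sum_S|S|\,\|u_S\|_\infty<\infty$. We say that it is \textbf{regular} if, for some $0<\alpha<1$,
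\[
\sum_S|S|^2\,(\max S)\,\|u_S\|_\alpha<\infty .
\]
\end{definition}

All H\"older potentials are regular, in particular the Lipschitz ones. So are the pair potentials $\sum_nu_n(x_1,x_{1+n})$ with $\sum_nn\|u_n\|_\alpha<\infty$. A regular potential has a unique equilibrium probability and a regular dual potential (see section \ref{secreg}).

Let $M_1,\dots,M_d$ be the connected components of $M$, and let $\pi:\hat\Omega\to\{1,\dots,d\}^{\Z}$ record the component of each coordinate. Given $\mu$, denote by $\overline\mu$ the probability obtained by resampling every coordinate, independently and uniformly, inside its component. If $M$ is connected, then $\overline\mu=\nu^{\Z}$. The main result is the following.

\begin{theorem}\label{main}
For every regular potential $A$ there is an automorphism $\Phi_A$ such that
\[
(\Phi_A)_*\mu_A=\overline{\mu_A},\qquad \pi\circ\Phi_A=\pi,\qquad \Phi_{A^-}=\hat\theta\circ\Phi_A\circ\hat\theta .
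\]
If $A$ is H\"older, then so are $\Phi_A$ and $\Phi_A^{-1}$. In particular, if $M$ is connected, the equilibrium probabilities of all regular potentials are topologically conjugate to $\nu^{\Z}$.
\end{theorem}

It leads to the following answers to our question.

\begin{theorem}\label{connected}
Suppose that $M$ is connected and that $\mu$ is the equilibrium probability of a regular potential. Then:
\begin{enumerate}
\item For every $t\in[0,\infty)$, some automorphism carries $\mu$ to the equilibrium probability of a Lipschitz potential with entropy production $t$.
\item There is a continuous involution $\Theta$ of $\hat\Omega$ with $\Theta\circ\hat\sigma=\hat\sigma^{-1}\circ\Theta$ and $\Theta_*\mu=\mu$.
\item $e_p(\mu)=0$ if and only if $\mu$ is carried to $\nu^{\Z}$ by an automorphism which commutes with $\hat\theta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{general}
Let $\mu,\mu'$ be equilibrium probabilities of regular potentials, and let $\mathrm{Aut}_0$ be the group of automorphisms $\Psi$ with $\pi\circ\Psi=\pi$. Some element of $\mathrm{Aut}_0$ carries $\mu$ to $\mu'$ if and only if $\pi_*\mu=\pi_*\mu'$. Moreover,
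\[
\min_{\Psi\in\mathrm{Aut}_0}e_p(\Psi_*\mu)=e_p(\pi_*\mu).
\]
\end{theorem}

The information gain with respect to an equilibrium probability behaves differently: it is a conjugacy invariant (Proposition \ref{invariance}). So the dependence of $e_p$ on the coordinates comes entirely from the choice of the reversal.

Let us compare Theorem \ref{main} with earlier work. Without dynamics, the existence of a homeomorphism between two given measures is the subject of the theorems of Oxtoby and Ulam \cite{OU}, of Moser \cite{Mo} and, on the Hilbert cube, of Oxtoby and Prasad \cite{OP}. With dynamics, Ornstein's theory \cite{Or} provides isomorphisms between Bernoulli processes of infinite entropy, and Kolesnikov and Zaev \cite{KZ} construct stationary transport maps for certain Gibbs measures. These maps are defined almost everywhere, so they say nothing about a second, singular, measure such as $\mu^-$. As far as we know, a homeomorphism commuting with the shift had not been obtained at all temperatures, even for the nearest neighbour $XY$ chain.

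The two methods that we combine are known. Transporting a measure along its heat flow is the method of Kim and Milman \cite{KM}, which goes back to Otto and Villani \cite{OV}. Lipschitz bounds for such maps were obtained in \cite{FMS}, including on manifolds, and in \cite{Sh} for lattice fields. L\"uscher's trivializing maps \cite{Lu} are a related construction in finite volume. Our correlation bounds use the block criterion of Dobrushin and Shlosman \cite{DS}, written with the comparison technique of \cite{Fo}. Studying a time-evolved Gibbs measure through its posterior distributions is also a familiar idea \cite{KO,RW}. The point here is that the involution kernel does not depend on the a priori probabilities, so it controls all the posteriors at once. As a result the influence of one site on the velocity at another is summable in space and integrable over the whole time interval $(0,\infty)$.

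Section \ref{secreg} collects the properties of regular potentials, and section \ref{secunif} contains the correlation bounds. Theorem \ref{main} is proved in section \ref{secheat}. Theorems \ref{connected} and \ref{general} are proved in section \ref{secep}, which ends with two examples showing the limits of Theorem \ref{main}.

\section{Regular potentials and the involution kernel}\label{secreg}

In this section we fix the notation and state the classical results that will be used. The letter $C$ denotes positive constants which depend only on $M$ and on the potential, with its given decomposition. We fix a point $o\in M$ and write $\Sigma_nf=\sum_{k=0}^{n-1}f\circ\hat\sigma^k$.

A summable potential defines an absolutely summable, translation invariant interaction. The following facts are standard (see \cite{Geo}, Theorems 8.39, 15.30 and 15.39, and \cite{ACR} for the relation with the TFCA model).

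\begin{itemize}
\item[(F1)] If $A$ is summable, the pressure $P(A)=\lim\frac1n\log\int e^{\Sigma_nA}d\nu^{\Z}$ is the maximum of $\int A\,d\eta+h^\nu(\eta)$. The maximizers are the invariant DLR-Gibbs probabilities. The function $h^\nu$ is concave and upper semicontinuous.
\item[(F2)] If $\mu$ is one of these maximizers, then $d\mu_n/d\nu^n=e^{\Sigma_nA-nP(A)+o(n)}$ uniformly, and for every invariant $\eta$
\begin{equation}\label{gain}
h(\eta,\mu)=P(A)-\int A\,d\eta-h^\nu(\eta).
\end{equation}
\item[(F3)] If $A$ is regular, there is only one DLR-Gibbs probability $\mu_A$. It is the weak limit of the Gibbs distributions on finite intervals with boundary condition $o$.
\end{itemize}

Suppose that $A$ is $\beta$-H\"older. Put $A_0=0$, $A_n(x)=A(x_1,\dots,x_n,o,o,\dots)$ and $u_{\{1,\dots,n\}}=A_n-A_{n-1}$. This function is bounded by $C2^{-\beta n}$, and its $\beta$-H\"older constant in each variable is at most $C$. Taking the geometric mean of the two bounds we get
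\begin{equation}\label{holder}
\|u_{\{1,\dots,n\}}\|_{\beta/2}\le C2^{-\beta n/2}.
\end{equation}
So $A$ is regular. For H\"older potentials we use this decomposition in the estimates.

For any regular $A$ the series
\[
W=\sum_S\ \sum_{k=1}^{\max S-1}u_S\circ\hat\sigma^{-k}
\]
converges absolutely and uniformly. It is an involution kernel in the sense of \cite{BLT,LM}, because
\[
A\circ\hat\sigma^{-1}+W\circ\hat\sigma^{-1}-W=\sum_Su_S\circ\hat\sigma^{-\max S}
\]
depends only on $y$. Composing with $\hat\theta$ we obtain the dual potential on $\Omega$,
\[
A^-=\sum_Su_S\circ\hat\sigma^{-\max S}\circ\hat\theta .
\]
Its terms are the mirror images of the terms of $A$. Hence $A^-$ is regular and $(A^-)^-=A$. For invariant $\eta$ we have $\int A^-d\eta=\int A\,d\eta^-$ and $h^\nu(\eta^-)=h^\nu(\eta)$. Together with \eqref{gain} and (F3), this gives
\begin{equation}\label{ep}
\mu_{A^-}=\mu_A^-,\qquad e_p(\mu_A)=\int(A-A^-)\,d\mu_A,\qquad e_p(\mu_A)=0\iff\mu_A^-=\mu_A .
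\end{equation}

Let $\hat\Omega_o$ be the set of sequences equal to $o$ at all but finitely many sites. On this set we define
\[
H(z)=H_A(z)=\sum_{k\in\Z}\big[A(\hat\sigma^kz)-A(o,o,\dots)\big].
\]
The series converges absolutely, and
\begin{equation}\label{Hsym}
H_A\circ\hat\sigma=H_A,\qquad H_{A^-}=H_A\circ\hat\theta .
\end{equation}
The \textbf{mixed difference} of a function $f(a,b)$ is the supremum of
\[
|f(a,b)-f(a,b')-f(a',b)+f(a',b')|.
\]

\begin{lemma}\label{energy}
Let $A$ be regular. There is an even function $\omega:\Z\to[0,\infty)$ with $\sum|n|\,\omega(n)<\infty$ such that:
\begin{enumerate}
\item $|H(z)-H(z')|\le C|z_i-z_i'|^\alpha$ if $z$ and $z'$ differ only at the site $i$;
\item if $I,I'\subset\Z$ are finite and disjoint, the mixed difference of $H$ as a function of $(z_I,z_{I'})$, with the other coordinates fixed, is at most $\sum_{i\in I,\,j\in I'}\omega(j-i)$.
\end{enumerate}
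If $A$ is H\"older, then $\omega$ decays exponentially.
\end{lemma}

\begin{proof}
Exactly $|S|$ translates of $S$ contain $i$, which gives item 1. Put $\omega(0)=0$ and, for $n\neq0$,
\[
\omega(n)=4\sum_S\#\{k\in S:k+|n|\in S\}\,\|u_S\|_\infty .
\]
Only translates containing both $i$ and $j$ contribute to the mixed difference in $(z_i,z_j)$. This proves item 2 for single sites, and the general case follows by changing one coordinate at a time. The decay of $\omega$ follows from Definition \ref{regular} and from \eqref{holder}.
\end{proof}

Set $T_l=\sum_{n>l}n\,\omega(n)$, so that $T_0<\infty$ and $T_l\to0$. If $I$ lies to the left of $I'$, with at least $l$ sites in between, then the bound in item 2 is at most $T_l$. When the cut between past and future separates $I$ from $I'$, this mixed difference of $H$ is also that of $W$.

\section{Estimates which do not depend on the a priori probabilities}\label{secunif}

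In this section $A$ is regular and the a priori probability is allowed to change from site to site. An \textbf{a priori family} is a sequence $\lambda=(\lambda_k)_{k\in\Z}$ of probabilities on $M$, all but finitely many of them equal to $\delta_o$. We also write $\lambda$ for their product, and $G_\lambda$ for the probability proportional to $e^H\lambda$.

\begin{proposition}\label{twosite}
There is $\kappa:\Z\to[0,\infty)$, with $\kappa(0)=1$ and $\sum|n|\,\kappa(n)<\infty$, having the following property. For any a priori family $\lambda$ and any $i\ne j$, let $g(a,b)$ be the value of $\int e^Hd\lambda$ after replacing $\lambda_i,\lambda_j$ by $\delta_a,\delta_b$. Then the mixed difference of $\log g$ is at most $\kappa(j-i)$. If $A$ is H\"older, then $\kappa$ decays exponentially.
\end{proposition}

We need two lemmas. For a finite interval $B$ and $z\in\hat\Omega_o$, let $G_B^z$ be the probability on $M^B$ proportional to $e^{H(\cdot\,,\,z_{B^c})}\prod_{k\in B}\lambda_k$. Distances between probabilities are taken in total variation, $\sup_E|Q(E)-Q'(E)|$. We will use the following remark: if $\log(dQ/dQ')$ has oscillation at most $T$, then $Q\ge e^{-T}Q'$, and so the distance is at most $T$.

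Let $\psi(m)$ be the supremum of the distances between the marginals of $G_B^z$ and $G_B^{z'}$ on $B$ minus its last $m$ sites. The supremum is over all $\lambda$, all $B$, and all $z,z'$ which agree to the left of $B$.

\begin{lemma}\label{memory}
$\psi(m)\to0$ as $m\to\infty$.
\end{lemma}

\begin{proof}
Take $\lambda,B,z,z'$ as above, with $|B|>m+l$. Let $Q,Q'$ be the laws of the last $l$ sites of $B$ under $G_B^z,G_B^{z'}$. By Lemma \ref{energy} both dominate $e^{-T_0}Q'$.

Given equal values on these $l$ sites, the two conditional laws of the rest of $B$ are at distance at most $T_l$. Given arbitrary values, they are Gibbs distributions on a shorter interval, with the same boundary condition on the left. Therefore
\[
\psi(m+l)\le e^{-T_0}T_l+(1-e^{-T_0})\,\psi(m).
\]
As $\psi$ is nonincreasing, its limit is at most $T_l$ for every $l$.
\end{proof}

The same holds with left and right exchanged, and from now on $\psi$ denotes the larger of the two functions. We write $\osc_kf$ for the largest change of $f$ caused by changing only the coordinate $k$.

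\begin{lemma}\label{comparison}
There is $R:\Z\to[0,\infty)$ with $\sum|n|R(n)<\infty$, exponentially decaying if $A$ is H\"older, such that the following holds. Suppose that $\lambda,\lambda'$ differ only at the site $j$ and are equal to $\delta_o$ outside a finite interval $\Lambda\ni j$. Then, for continuous $f:M^\Lambda\to\R$,
\[
\Big|\int f\,dG_\lambda-\int f\,dG_{\lambda'}\Big|\le\sum_{l\in\Lambda}R(j-l)\,\osc_lf .
\]
\end{lemma}

\begin{proof}
Choose $r$, then $m$, and then $L>m$, such that
\[
2LT_r+2r\,(m+L\psi(m))\le L/2 .
\]
Call block an interval of length $L$. For a block $B$, $l\in B$ and $k\notin B$, we define $\gamma_B(l,k)$ as follows.
\begin{itemize}
\item If $\operatorname{dist}(k,B)>r$, then $\gamma_B(l,k)=\sum_{l'\in B}\omega(k-l')$.
\item If $\operatorname{dist}(k,B)\le r$, then $\gamma_B(l,k)=1$ for the $m$ sites $l\in B$ nearest to $k$, and $\gamma_B(l,k)=\psi(m)$ for the other ones.
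\end{itemize}
By our choices, $\sum_{l,k}\gamma_B(l,k)\le L/2$.

If $z,z'$ differ only at $k$, there is a coupling of $G_B^z$ and $G_B^{z'}$ which disagrees at each $l$ with probability at most $\gamma_B(l,k)$. In the first case we take a maximal coupling. In the second case we couple maximally the $L-m$ sites farthest from $k$. Consequently the function $E_Bf(z)=\int f(\cdot\,,z_{B^c})\,dG_B^z$, which does not depend on $z_B$, satisfies
\begin{equation}\label{block}
\osc_kE_Bf\le\osc_kf+\sum_{l\in B}\gamma_B(l,k)\osc_lf,\qquad k\notin B .
\end{equation}
By translation invariance we can define
\[
\Gamma(k-l)=\frac1L\sum_{B:\ l\in B,\ k\notin B}\gamma_B(l,k).
\]
Then $\sum\Gamma(n)\le1/2$, and $\Gamma(n)\le\sum_{|n'-n|<L}\omega(n')$ for large $|n|$.

Call $u\in[0,\infty)^\Lambda$ an estimate if $|\int f\,dG_\lambda-\int f\,dG_{\lambda'}|\le\sum u_l\osc_lf$ for all continuous $f$. The estimates form a closed convex set which contains $u\equiv1$, and any vector larger than an estimate is an estimate. Given an estimate $u$ and a block $B$, define $u^B_l=u_l$ for $l\notin B$, and for $l\in B$
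\[
u^B_l=\sum_{k\in\Lambda\setminus B}\gamma_B(l,k)\,u_k\quad\text{if }j\notin B,\qquad u_l^B=2\quad\text{if }j\in B .
\]
We claim that $u^B$ is an estimate. If $j\notin B$, both probabilities are invariant under the same operator $E_B$, so it suffices to apply $u$ to $E_Bf$ and use \eqref{block}. If $j\in B$, we apply $u$ to the function obtained from $f$ by freezing the coordinates in $B$ at $o$. It differs from $f$ by at most $\sum_{l\in B}\osc_lf$.

Now average $u^B$ over the $N$ blocks which meet $\Lambda$. Each site belongs to $L$ of them. Hence, if $\chi$ is the indicator function of $(-L,L)$, the vector with entries
\[
\Big(1-\frac LN\Big)u_l+\frac LN\Big(\sum_{k\in\Lambda}\Gamma(k-l)\,u_k+2\chi(j-l)\Big)
\]
is an estimate. This affine map of $u$ is a contraction in the maximum norm, so its fixed point is an estimate. The fixed point is bounded by $R(j-l)$, where
\[
R=2\,\chi*\sum_{s\ge0}\Gamma^{*s}.
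\]
The first moment of $R$ is finite, because $\sum_n|n|\Gamma^{*s}(n)\le s2^{1-s}\sum_n|n|\Gamma(n)$. If $\omega$ decays exponentially, then $\sum e^{\epsilon|n|}\Gamma(n)<1$ for small $\epsilon>0$, and $R$ decays exponentially too.
\end{proof}

\begin{proof}[Proof of Proposition \ref{twosite}]
Fix $a,a'\in M$. Let $z^a$ be the sequence $z$ with its coordinate $i$ replaced by $a$, and put $f(z)=e^{H(z^a)-H(z^{a'})}$. By Lemma \ref{energy}, $C^{-1}\le f\le C$ and $\osc_lf\le C\omega(l-i)$. The quotient $g(a,b)/g(a',b)$ is the integral of $f$ with respect to $G_\lambda$, when $\lambda_i=\delta_{a'}$ and $\lambda_j=\delta_b$. By Lemma \ref{comparison}, replacing $b$ by $b'$ changes the logarithm of this quotient by at most $C(\omega*R)(j-i)$. So we can take $\kappa=C\,\omega*R$ outside the origin.
\end{proof}

\section{The heat flow and the construction of the conjugacy}\label{secheat}

We now prove Theorem \ref{main}. Let $P_t$ be the heat semigroup of $M$, with Neumann condition if there is a boundary, and let $p_t$ be its kernel with respect to $\nu$. For continuous $g$, the function $P_tg$ converges uniformly to $g$ as $t\to0$, and to the average of $g$ on each component as $t\to\infty$. There is $c>0$ such that, for $k=1,2$ and all $t>0$,
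\begin{equation}\label{heat}
\|\nabla^kP_tg\|_\infty\le C\,t^{-k/2}e^{-ct}\min\{\|g\|_\infty,\ t^{\alpha/2}\|g\|_\alpha\}.
\end{equation}
Indeed, for $t\le1$ this follows from $\int\nabla^k_zp_t(z,a)\,d\nu(a)=0$ and the classical bound
\[
|\nabla_z^kp_t(z,a)|\le C\,t^{-(\dim M+k)/2}e^{-|z-a|^2/(Ct)}
\]
(see \cite{EI,Gr}). For $t\ge1$ it follows from the spectral gap on each component.

For a finite interval $\Lambda$, $t>0$ and $z\in\hat\Omega$, consider the a priori family
\begin{equation}\label{posterior}
\lambda_k=p_t(z_k,\cdot)\,\nu\quad(k\in\Lambda),\qquad\lambda_k=\delta_o\quad(k\notin\Lambda),
\end{equation}
and define
\[
F^\Lambda_t(z)=\int e^H\,d\lambda,\qquad V_i^\Lambda(t,z)=-\nabla_i\log F_t^\Lambda(z)\in\R^D .
\]
Here $\nabla_i$ is the gradient in $z_i$, so $V_i^\Lambda=0$ for $i\notin\Lambda$.

\begin{lemma}\label{field}
There is an integrable function $b:(0,\infty)\to(0,\infty)$ such that, for all finite intervals $\Lambda\subset\Lambda'$ and all $i\in\Lambda$,
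\begin{align}
|V_i^\Lambda(t,z)|&\le b(t),\label{v1}\\
|V_i^\Lambda(t,z)-V_i^\Lambda(t,z')|&\le b(t)\sum_{j}\kappa(j-i)^{3/4}\,|z_j-z_j'|,\label{v2}\\
|V_i^\Lambda(t,z)-V_i^{\Lambda'}(t,z)|&\le b(t)\sum_{j\notin\Lambda}\kappa(j-i)^{3/4}.\label{v3}
\end{align}
\end{lemma}

\begin{proof}
We will take $b(t)=C(t^{-1/2}+t^{-1})\,t^{\alpha/8}e^{-ct}$. Consider any a priori family with $\lambda_i=p_t(z_i,\cdot)\nu$, and put $F=\int e^Hd\lambda$ and $v=-\nabla_i\log F$.

We first vary the site $i$. As a function of $z_i$, $F$ is a constant multiple of $P_tg$, where $C^{-1}\le g\le C$ and $\|g\|_\alpha\le C$ by item 1 of Lemma \ref{energy}. From \eqref{heat} and $\min\{1,t^{\alpha/2}\}\le t^{\alpha/8}$, we see that $v$ and its derivative in $z_i$ are bounded by $b(t)$. This proves \eqref{v1}.

Now let $j\ne i$ and $n=j-i$. Take $g$ as in Proposition \ref{twosite}, and multiply it, and $F$, by a constant so that $g(o,o)=1$. Write
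\[
g(a,a')=g_1(a)g_2(a')+q(a,a'),\qquad g_1=g(\cdot,o),\quad g_2=g(o,\cdot).
\]
The functions $g,g_1,g_2$ lie between $C^{-1}$ and $C$, and $g,g_1,g_2,q$ have $\alpha$-norm at most $C$. By Proposition \ref{twosite}, $\|q\|_\infty\le C\kappa(n)$. Put
\[
E=\iint q\,d\lambda_i\,d\lambda_j,\qquad \xi=\nabla\log P_tg_1(z_i).
\]
Since $F=P_tg_1(z_i)\int g_2\,d\lambda_j+E$, we have
\begin{equation}\label{split}
v=-\xi-\frac{\nabla_iE-E\xi}{F},
\end{equation}
where $F\ge C^{-1}$ and $\xi$ does not depend on $\lambda_j$. Let
\[
\tau=t^{-1/2}e^{-ct},\qquad \delta=\min\{t^{\alpha/2},\kappa(n)\}\le t^{\alpha/8}\kappa(n)^{3/4}.
\]
By \eqref{heat},
\[
|\nabla_iE|\le C\tau\delta,\qquad|\xi|\le C\tau\min\{1,t^{\alpha/2}\},\qquad|E\xi|\le C\tau\delta .
\]
Thus an arbitrary change of $\lambda_j$ changes $v$ by at most
\begin{equation}\label{jump}
C\tau\delta\le b(t)\,\kappa(n)^{3/4}.
\end{equation}
Changing the sites of $\Lambda'\setminus\Lambda$ one at a time, we get \eqref{v3}.

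Suppose next that $\lambda_j=p_t(z_j,\cdot)\nu$. Then \eqref{heat} also gives
\[
|\nabla_jF|\le C\tau,\qquad|\nabla_jE|\le C\tau\delta,\qquad|\nabla_j\nabla_iE|\le C\tau^2\delta .
\]
For the last bound we apply \eqref{heat} in the first variable of $q$, and then its sup norm version in the second variable. Differentiating \eqref{split} we find
\[
|\nabla_jv|\le C\tau^2\delta\le b(t)\,\kappa(n)^{3/4}.
\]

It suffices to prove \eqref{v2} when $z,z'$ differ at one site. If the two values lie in the same component, we use the bounds on the derivatives, since the intrinsic and the Euclidean distances are comparable there. If they lie in different components, their distance is bounded below, and we use \eqref{v1} or \eqref{jump}. This only changes the constant in $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $w(n)=(1+|n|)^{1/4}$. By H\"older's inequality,
\[
\sum_n\kappa(n)^{3/4}w(n)\le\Big(\sum_n(1+|n|)\kappa(n)\Big)^{3/4}\Big(\sum_n(1+|n|)^{-2}\Big)^{1/4}<\infty .
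\]
If $A$ is H\"older we take instead $w(n)=e^{\epsilon|n|}$, with $0<\epsilon<\log2$ so small that the sum on the left is finite. In both cases $w(j)\le w(i)w(j-i)$ and $w(n)\to\infty$ as $|n|\to\infty$. Put $\|v\|=\sup_i|v_i|/w(i)$. The distance $\|z-z'\|$ induces the product topology on $\hat\Omega$. In the second case it is H\"older equivalent to the usual metric.

By Lemma \ref{field},
\begin{equation}\label{lip}
\|V^\Lambda(t,z)\|\le b(t),\qquad\|V^\Lambda(t,z)-V^\Lambda(t,z')\|\le Cb(t)\,\|z-z'\|.
\end{equation}
Also, there are numbers $\epsilon_N\to0$ such that
\begin{equation}\label{cauchy}
\|V^\Lambda(t,z)-V^{\Lambda'}(t,z)\|\le\epsilon_N\,b(t)\qquad\text{if }[-N,N]\subset\Lambda\subset\Lambda' .
\end{equation}
To see this, use \eqref{v3} for $|i|\le N/2$ and \eqref{v1} for $|i|>N/2$.

\medskip
\noindent\emph{Finite volume.} For $t>0$ the field $V^\Lambda$ is smooth on $M^\Lambda$. By the Neumann condition, $V_i^\Lambda$ is tangent to $\partial M$ when $z_i\in\partial M$. Let $\Phi^\Lambda_{s,t}$ be its flow from time $s$ to time $t$, acting on $\hat\Omega$ and fixing the coordinates outside $\Lambda$. The heat equation can be written as
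\[
\partial_tF_t^\Lambda+\sum_{i\in\Lambda}\operatorname{div}_i\big(F_t^\Lambda V_i^\Lambda\big)=0 .
\]
So, by Liouville's formula, $\Phi^\Lambda_{s,t}$ carries $F_s^\Lambda\nu^\Lambda$ to $F_t^\Lambda\nu^\Lambda$.

By \eqref{lip} and Gronwall's inequality, all the maps $\Phi^\Lambda_{s,t}$ are $K$-Lipschitz, with $K=\exp(C\int_0^\infty b)$. Since the speed is bounded by the integrable function $b$, the maps $\Phi_{s,t}^\Lambda$ and their inverses converge uniformly as $s\to0$ and $t\to\infty$. The limit $\Phi^\Lambda$ is a $K$-bi-Lipschitz homeomorphism, and it keeps each coordinate in its component.

Let $G_\Lambda$ be the probability $G_\lambda$ for the family equal to $\nu$ in $\Lambda$ and to $\delta_o$ elsewhere. If $f$ is a continuous function of the coordinates in $\Lambda$, let $\overline f$ be its average over the component of each variable. The limits of $F^\Lambda_t$ at $t=0$ and $t=\infty$ give
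\begin{equation}\label{push}
\int f\circ\Phi^\Lambda\,dG_\Lambda=\int\overline f\,dG_\Lambda .
\end{equation}

\medskip
\noindent\emph{Infinite volume.} By \eqref{lip}, \eqref{cauchy} and Gronwall's inequality,
\[
\sup_z\|\Phi^\Lambda(z)-\Phi^{\Lambda'}(z)\|\le K\epsilon_N\int_0^\infty b\qquad\text{if }[-N,N]\subset\Lambda\subset\Lambda',
\]
and the same holds for the inverses. Hence, as $\Lambda\uparrow\Z$, these maps converge uniformly to a $K$-bi-Lipschitz homeomorphism $\Phi_A$, which does not depend on the way the intervals grow. It satisfies $\pi\circ\Phi_A=\pi$, and it is bi-H\"older if $A$ is H\"older.

From \eqref{Hsym} we obtain
\[
\hat\sigma\circ\Phi_A^\Lambda=\Phi_A^{\Lambda-1}\circ\hat\sigma,\qquad\hat\theta\circ\Phi_A^\Lambda=\Phi_{A^-}^{1-\Lambda}\circ\hat\theta .
\]
In the limit, $\Phi_A$ is an automorphism and $\Phi_{A^-}=\hat\theta\circ\Phi_A\circ\hat\theta$. Finally, $G_\Lambda\to\mu_A$ by (F3). Passing to the limit in \eqref{push},
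\[
\int f\circ\Phi_A\,d\mu_A=\int\overline f\,d\mu_A=\int f\,d\overline{\mu_A}
\]
for every continuous $f$ depending on finitely many coordinates. Therefore $(\Phi_A)_*\mu_A=\overline{\mu_A}$.
\end{proof}

\section{Information gain and entropy production under conjugacy}\label{secep}

In this section we return to the question of the introduction.

\begin{proof}[Proof of Theorem \ref{connected}]
Write $\mu=\mu_A$.

1. Take Lipschitz functions $f,g:M\to[-1,1]$ with zero mean and disjoint supports, each equal to $1$ on some nonempty open set. The function $\zeta(a,a')=f(a)g(a')-g(a)f(a')$ is antisymmetric, has zero mean in each variable and satisfies $|\zeta|\le1$. For $0\le s<1$ let $B_s(x)=\log(1+s\zeta(x_1,x_2))$. Its equilibrium probability is the stationary Markov chain with two-site density $1+s\zeta$. By \eqref{ep} and antisymmetry,
\[
e_p(\mu_{B_s})=\iint s\zeta\,\log\frac{1+s\zeta}{1-s\zeta}\,d\nu\,d\nu .
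\]
This is continuous in $s$ and vanishes at $s=0$. It tends to infinity as $s\to1$, since the integrand is nonnegative and $\zeta=1$ on an open set. Choose $s$ giving the value $t$. Then $\Phi_{B_s}^{-1}\circ\Phi_A$ carries $\mu$ to $\mu_{B_s}$.

2. Take $\Theta=\Phi_A^{-1}\circ\hat\theta\circ\Phi_A$.

3. Suppose that $e_p(\mu)=0$. By \eqref{ep}, $\mu$ is the equilibrium probability of both $A$ and $A^-$, and hence of $B=(A+A^-)/2$. As $B^-=B$, the automorphism $\Phi_B$ commutes with $\hat\theta$, and it carries $\mu$ to $\nu^{\Z}$. Conversely, an automorphism with these two properties also carries $\mu^-$ to $\nu^{\Z}$. Then $\mu^-=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}]
Write $\mu=\mu_A$ and $\mu'=\mu_{A'}$. The condition $\pi_*\mu=\pi_*\mu'$ is clearly necessary. If it holds, then $\overline\mu=\overline{\mu'}$, and $\Phi_{A'}^{-1}\circ\Phi_A$ carries $\mu$ to $\mu'$.

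The map $\pi$ acts coordinate by coordinate and commutes with time reversal. Since $D_{KL}$ does not increase under measurable maps, for $\Psi\in\mathrm{Aut}_0$ we have
\[
e_p(\Psi_*\mu)\ge e_p(\pi_*\Psi_*\mu)=e_p(\pi_*\mu).
\]
For $\Psi=\Phi_A$ we have $\Psi_*\mu=\overline\mu$. The probabilities $(\overline\mu)_n$ and $(\overline\mu^{\,-})_n$ have the same conditional law given the sequence of components. So equality holds in this case.
\end{proof}

Next we show that the information gain is intrinsic. The argument is the usual identification of a large deviation rate function by convex duality.

\begin{proposition}\label{invariance}
Let $\mu,\mu'$ be equilibrium probabilities of summable potentials, and let $\Psi$ be an automorphism with $\Psi_*\mu=\mu'$. Then $h(\Psi_*\eta,\mu')=h(\eta,\mu)$ for every invariant $\eta$. If $\Psi$ commutes with $\hat\theta$, then $e_p(\mu')=e_p(\mu)$.
\end{proposition}

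\begin{proof}
Let $A$ be a summable potential for $\mu$. If $f$ is a continuous function of finitely many coordinates, which we may assume to have positive indices, then (F1) and (F2) give
\[
Q_\mu(f):=\lim_n\frac1n\log\int e^{\Sigma_nf}d\mu=P(A+f)-P(A)=\sup_\eta\Big[\int f\,d\eta-h(\eta,\mu)\Big].
\]
By uniform approximation, the limit exists and equals the supremum for all $f\in C(\hat\Omega)$. As $h(\cdot,\mu)$ is convex and lower semicontinuous,
\[
h(\eta,\mu)=\sup_{f\in C(\hat\Omega)}\Big[\int f\,d\eta-Q_\mu(f)\Big].
\]
The same holds for $\mu'$, and $Q_{\mu'}(f)=Q_\mu(f\circ\Psi)$. This proves the first claim. For the second one take $\eta=\mu^-$.
\end{proof}

It follows that, over a connected manifold, the information gain does not single out any H\"older equilibrium probability, not even the product measure.

\begin{corollary}
Suppose that $M$ is connected, and let $\mathcal G$ be the set of equilibrium probabilities of H\"older potentials. For any $\mu,\mu'\in\mathcal G$ there is a bijection of $\mathcal G$, induced by an automorphism, which preserves $h(\cdot,\cdot)$ and takes $\mu$ to $\mu'$.
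\end{corollary}

\begin{proof}
Write $\mu=\mu_A$ and $\mu'=\mu_{A'}$ with $A,A'$ H\"older, and let $\Psi=\Phi_{A'}^{-1}\circ\Phi_A$. For H\"older $B$, the probability $\mu_B$ maximizes $\int(B-A)\,d\eta-h(\eta,\mu)$. By Proposition \ref{invariance}, $\Psi_*\mu_B$ maximizes $\int f\,d\eta-h(\eta,\mu')$, where $f=(B-A)\circ\Psi^{-1}$ is H\"older on $\hat\Omega$.

As in \eqref{holder}, write $f=\sum f_n$, where $f_n$ depends on the sites of $[-n,n]$ and $\|f_n\|_{\alpha'}$ decays exponentially for some $\alpha'>0$. Then $B'=\sum f_n\circ\hat\sigma^{n+1}$ is a H\"older potential on $\Omega$, with the same integrals as $f$ for invariant probabilities. So $\Psi_*\mu_B=\mu_{A'+B'}\in\mathcal G$. The same argument applies to $\Psi^{-1}$, and Proposition \ref{invariance} shows that $h$ is preserved.
\end{proof}

The first example shows that the decay required in Definition \ref{regular} has the right critical exponent for pair potentials. Phase transitions obstruct finitary codings for a similar reason (see \cite{BS}).

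\begin{example}
Let $M$ be the unit circle in $\R^2$ and
\[
A(x)=\beta\sum_{n\ge1}n^{-\gamma}\langle x_1,x_{1+n}\rangle,\qquad\gamma>1 .
\]
This potential is summable. If $\gamma>2$ it is regular, so $\mu_A$ is topologically conjugate to $\nu^{\Z}$ for every $\beta$.

If $1<\gamma<2$ and $\beta$ is large, there is more than one invariant Gibbs probability \cite{FILS}. Let $\mu\neq\mu'$ be two of them. If an automorphism $\Psi$ carried $\mu$ to $\nu^{\Z}$, then Proposition \ref{invariance} and \eqref{gain} would give $h(\Psi_*\mu',\nu^{\Z})=h(\mu',\mu)=0$. This means $\Psi_*\mu'=\nu^{\Z}=\Psi_*\mu$, which is impossible. So no equilibrium probability of $A$ is topologically conjugate to $\nu^{\Z}$. We do not settle the case $\gamma=2$.
\end{example}

The second example shows that the conjugacy must in general look at both the past and the future, even for a Markov chain.

\begin{example}
Let $M$ be connected, and let $U_+,U_-\subset M$ be disjoint closed sets with nonempty interiors. Take positive Lipschitz probability densities $p_\pm$ with $\int_{U_\pm}p_\pm\,d\nu>1/2$. Take also a Lipschitz function $\varphi:M\to[0,1]$ equal to $1$ on $U_+$ and to $0$ on $U_-$. Put
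\[
J(a,a')=\varphi(a')p_+(a)+(1-\varphi(a'))p_-(a),\qquad A(x)=\log J(x_1,x_2).
\]
Then $A$ is Lipschitz and normalized, and $J$ is the $\nu$-Jacobian of $\mu_A$. We claim that no homeomorphism $\Psi$ of $\Omega$ commuting with $\sigma$ carries $\nu^{\N}$ to $\mu_A$.

Such a $\Psi$ would intertwine the conditional expectations given $\sigma$. Writing $au$ for the sequence $u$ preceded by $a$, this means that, for continuous $f$,
\[
\int f(\Psi(au))\,d\nu(a)=\int f(a\Psi(u))\,J(a,\Psi(u)_1)\,d\nu(a)
\]
for almost every $u$, and hence for every $u$ by continuity.

Choose $u^\pm$ with $\Psi(u^\pm)_1\in U_\pm$. The two sets $\{a:\Psi(au^\pm)_1\in U_\pm\}$ have measure larger than $1/2$, so they have a common point $a$. Repeat the argument with $au^+$ and $au^-$. After $n$ steps we have two sequences which agree in the first $n$ coordinates, and whose images begin in $U_+$ and in $U_-$, respectively. This contradicts the uniform continuity of $\Psi$.
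\end{example}

\begin{thebibliography}{99}

\bibitem{ACR} D. Aguiar, L. Cioletti and R. Ruviaro, A variational principle for the specific entropy for symbolic systems with uncountable alphabets, \emph{Math. Nachr.} 291 (2018).

\bibitem{BLT} A. Baraviera, A. O. Lopes and Ph. Thieullen, A large deviation principle for the equilibrium states of H\"older potentials: the zero temperature case, \emph{Stoch. Dyn.} 6 (2006).

\bibitem{BS} J. van den Berg and J. E. Steif, On the existence and nonexistence of finitary codings for a class of random fields, \emph{Ann. Probab.} 27 (1999).

\bibitem{DS} R. L. Dobrushin and S. B. Shlosman, Constructive criterion for the uniqueness of Gibbs field, in \emph{Statistical Physics and Dynamical Systems}, Birkh\"auser, 1985.

\bibitem{EI} S. D. Eidelman and S. D. Ivasishen, Investigation of the Green matrix for a homogeneous parabolic boundary value problem, \emph{Trans. Moscow Math. Soc.} 23 (1970).

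\bibitem{FMS} M. Fathi, D. Mikulincer and Y. Shenfeld, Transportation onto log-Lipschitz perturbations, \emph{Calc. Var. Partial Differential Equations} 63 (2024).

\bibitem{Fo} H. F\"ollmer, A covariance estimate for Gibbs measures, \emph{J. Funct. Anal.} 46 (1982).

\bibitem{FILS} J. Fr\"ohlich, R. Israel, E. H. Lieb and B. Simon, Phase transitions and reflection positivity I: general theory and long range lattice models, \emph{Comm. Math. Phys.} 62 (1978).

\bibitem{Geo} H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, 2nd ed., de Gruyter, 2011.

\bibitem{Gr} P. Greiner, An asymptotic expansion for the heat equation, \emph{Arch. Rational Mech. Anal.} 41 (1971).

\bibitem{HL} L. Y. Hataishi and A. O. Lopes, The involution kernel and the dual potential for functions in the Walters family, arXiv:2206.00996.

\bibitem{KM} Y.-H. Kim and E. Milman, A generalization of Caffarelli's contraction theorem via (reverse) heat flow, \emph{Math. Ann.} 354 (2012).

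\bibitem{KZ} A. V. Kolesnikov and D. A. Zaev, Optimal transportation of processes with infinite Kantorovich distance: independence and symmetry, \emph{Kyoto J. Math.} 57 (2017).

\bibitem{KO} C. K\"ulske and A. A. Opoku, The posterior metric and the goodness of Gibbsianness for transforms of Gibbs measures, \emph{Electron. J. Probab.} 13 (2008).

\bibitem{LM} A. O. Lopes and J. K. Mengue, On information gain, Kullback-Leibler divergence, entropy production and the involution kernel, arXiv:2003.02030.

\bibitem{LMMS} A. O. Lopes, J. K. Mengue, J. Mohr and R. R. Souza, Entropy and variational principle for one-dimensional lattice systems with a general a priori probability: positive and zero temperature, \emph{Ergodic Theory Dynam. Systems} 35 (2015).

\bibitem{LR} A. O. Lopes and R. Ruggiero, Nonequilibrium in thermodynamic formalism: the second law, gases and information geometry, arXiv:2103.08333.

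\bibitem{Lu} M. L\"uscher, Trivializing maps, the Wilson flow and the HMC algorithm, \emph{Comm. Math. Phys.} 293 (2010).

\bibitem{Mo} J. Moser, On the volume elements on a manifold, \emph{Trans. Amer. Math. Soc.} 120 (1965).

\bibitem{Or} D. Ornstein, Two Bernoulli shifts with infinite entropy are isomorphic, \emph{Adv. Math.} 5 (1970).

\bibitem{OV} F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, \emph{J. Funct. Anal.} 173 (2000).

\bibitem{OP} J. C. Oxtoby and V. S. Prasad, Homeomorphic measures in the Hilbert cube, \emph{Pacific J. Math.} 77 (1978).

\bibitem{OU} J. C. Oxtoby and S. M. Ulam, Measure-preserving homeomorphisms and metrical transitivity, \emph{Ann. of Math.} 42 (1941).

\bibitem{RW} F. Redig and F. Wang, Transformations of one-dimensional Gibbs measures with infinite range interaction, \emph{Markov Process. Related Fields} 16 (2010).

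\bibitem{Sh} Y. Shenfeld, Exact renormalization groups and transportation of measures, \emph{Ann. Henri Poincar\'e} 25 (2024).

\end{thebibliography}

\end{document}
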